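# ALTERNATING MINIMIZATION FOR MATRIX COMPLETION: LOCAL OPTIMALITY WITHOUT RESTRICTED ISOMETRY OR A SINGULAR VALUE GAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the alternating minimization method of Shen and Liu for matrix completion and general affine rank-constrained problems. Its known guarantee of local optimality needs a restricted isometry property, which never holds in matrix completion, and a singular value gap at an unknown accumulation point. We remove both assumptions for generic inputs. For every measurement map, all data outside an algebraic hypersurface, and almost every starting point, the iterates either tend to infinity or converge linearly to a local minimizer. The first alternative is excluded by a condition that is weaker than restricted isometry and holds for almost every map. The result covers over-relaxation, and it yields exact recovery from an optimal order of random measurements. Examples show that the exceptional data, the exceptional starting points and the divergent alternative all occur.

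## 1. Introduction.

This paper concerns fitting a low-rank matrix to linear measurements through the model

$$\min_{W,Z\in\mathbb R^{m\times n}}\ \|W-Z\|^2,\quad\text{s.t.}\quad \mathcal A(W)=b,\quad \operatorname{rank}(Z)\le p. \tag{1.1}$$

Here $\|\cdot\|$ is the Frobenius norm, $1\le p<\min\{m,n\}$, and $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^l$ is linear with $1\le l<mn$ and $\mathcal A\mathcal A^\top=I$. Matrix completion (MC) is the case in which $\mathcal A$ reads $l$ entries.

Shen and Liu [23] minimize (1.1) over $W$ and $Z$ in turn. Their analysis uses the restricted isometry property (RIP), with constants given by

$$1-\delta_r=\min\{\|\mathcal A(Z)\|:\ \|Z\|=1,\ \operatorname{rank}(Z)\le r\}.$$

They show that the iterates are bounded if $\delta_p<1$, and that accumulation points are stationary. Their main result [23, Lemma 2.7] asserts that an accumulation point $(\hat W,\hat Z)$ is a local minimizer if

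$$\delta_{2p}<1\quad\text{and}\quad 1-\sigma_{p+1}(\hat W)/\sigma_p(\hat W)>\delta_{2p}. \tag{1.2}$$

A single unobserved entry gives $\delta_1=1$, so (1.2) never applies to MC. The gap condition cannot be checked in advance, and its constant needs a correction (Example 3.2). The over-relaxed steps used in the experiments of [23] are left without a guarantee.

Several related guarantees are available. Alternating projections converge linearly near suitably regular exact solutions [10, 18, 24]. The Łojasiewicz inequality gives convergence to a stationary point, under further conditions on the sets [25] or after proximal regularization [2]. Projected gradient descent accumulates at Bouligand stationary points [22]. These global results do not exclude saddle points. Global optimality is known under RIP [12, 15, 19], and for specially initialized methods under incoherence and random sampling, see e.g. [6].

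Saddle points are usually excluded by the stable manifold theorem [16]. This approach has been extended to smooth alternating minimization [17], manifolds [14] and weakly convex functions [9]. The closest general result, due to Muşat and Boumal [20], treats maps that are $C^1$ near their fixed points and pull null sets back to null sets. It does not settle our problem, for three reasons. First, the iteration is discontinuous where $\sigma_p=\sigma_{p+1}$, and a limit may lie there. Second, the Jacobian of the $W$-iteration is singular everywhere once $mn-l>p(m+n-p)$, and an open set can in fact be mapped to a saddle point (Example 3.4). Third, such theorems exclude only strict saddles. Generic linear perturbations of the objective remove degeneracy [11], but varying $b$ supplies only $l$ of the $mn$ directions, and stationary points may remain nonisolated.

Our contributions, stated in full in Theorem 2.12 and Corollary 3.1, are the following.

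- For **every** $\mathcal A$, including every MC pattern, and all $b$ outside an algebraic hypersurface, each run tends to infinity or converges linearly. For almost every start, the limit is a **local minimizer**. Neither part of (1.2) is assumed.
- Divergence is excluded when $\delta_p<1$, and also for almost every $\mathcal A$, whatever the number of measurements.
- The relaxation parameter may be any $\alpha\in(0,2)$ for MC. For general $\mathcal A$, at most finitely many values in $(1,2)$ are left out.
- For noiseless measurements of any fixed rank-$p$ matrix, the same conclusions hold for almost every $\mathcal A$. With $O(p(m+n))$ random measurements, the method recovers that matrix regardless of its condition number.

Two geometric facts drive the proof. For generic data, the stationary points form nondegenerate manifolds (Lemma 2.4). On every translate of the rank-$p$ manifold, the equation $\sigma_p=\sigma_{p+1}$ has codimension at least two (Lemma 2.6).

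Section 2 recalls the method and develops the theory. Section 3 gives the recovery result and the counterexamples, and Section 4 concludes.

## 2. New convergence results.

Let $P=\mathcal A^\top\mathcal A$ and $Q=I-P$, with ranges $\mathcal R$ and $\mathcal N$. Put $B=\mathcal A^\top b$, so that the feasible set for $W$ is $\mathcal L=B+\mathcal N$. "Almost every $\mathcal A$" means almost every $P$ in the Grassmannian $\mathbb G$ of orthogonal projectors of rank $l$.

We write $\mathcal M_r$ and $\mathcal M_{\le r}$ for the matrices of rank $r$ and of rank at most $r$. The set $\mathcal M=\mathcal M_p$ is a connected analytic manifold of dimension $d=p(m+n-p)$. The normal and tangent spaces of $\mathcal M_r$ at $Z$ are

$$N_Z=\{R:\ Z^\top R=0,\ RZ^\top=0\},\qquad T_Z=N_Z^\perp,$$

and $\Pi_Z$ is the projector onto $T_Z$. Note that $R\in N_Z$ if and only if $Z\in N_R$. Define

$$R(Z)=B-PZ,\qquad g(Z)=\tfrac12\|R(Z)\|^2,\qquad w(Z)=Z+R(Z)=B+QZ. \tag{2.1}$$

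For fixed $Z$, the minimum in (1.1) equals $2g(Z)$ and is attained at $w(Z)$. Thus a local minimizer $Z$ of $g$ on $\mathcal M_{\le p}$ gives the local minimizer $(w(Z),Z)$ of (1.1). By continuity, each factorization $Z=XY^\top$ then gives a local minimizer of the factored model in [23]. We call $Z\in\mathcal M_{\le p}$ *stationary* if $R(Z)\in N_Z$.

Let $\mathcal H(W)$ be the set of points of $\mathcal M_{\le p}$ nearest to $W$. By the Eckart–Young theorem, for $Z\in\mathcal M_{\le p}$,

$$Z\in\mathcal H(W)\iff W-Z\in N_Z\ \text{ and }\ \|W-Z\|_2\le\sigma_p(Z). \tag{2.2}$$

On the open set $\mathcal O=\{W:\sigma_p(W)>\sigma_{p+1}(W)\}$, the map $\mathcal H$ is single-valued and analytic, with values in $\mathcal M$. Its derivative at $Z\in\mathcal M$ is $\Pi_Z$.

> **Algorithm 1: Alternating minimization [23]**
>
> 1. Input $\mathcal A$, $b$, $Z^0\in\mathbb R^{m\times n}$ and $\alpha\in(0,2)$. Set $W^1=w(Z^0)$.
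> 2. For $k=1,2,\dots$, choose any $Z^k\in\mathcal H(W^k)$ and set $W^{k+1}=W^k-\alpha Q(W^k-Z^k)$.

For $\alpha=1$ this is the method of [23] with globally solved subproblems, as in Lemma 2.7 there. Other values of $\alpha$ give the relaxation [23, (2.12)]. A *run* is any sequence $(W^k,Z^k)$ generated in this way.

We use Sard's theorem, parametric transversality and the following standard facts [3]. A semialgebraic set has a finite partition into semialgebraic manifolds. A semialgebraic set-valued map has a selection that is smooth off a set of lower dimension. A semialgebraic subset of $\mathbb R^l$ either has interior or lies in the zero set of a nonzero polynomial. Removing a closed semialgebraic set of codimension at least two from a connected manifold leaves it connected. A property holds for *generic* $b$ if it holds off the zero set of a nonzero polynomial.

We begin with convergence and boundedness. In place of $\delta_p<1$ we use the condition

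$$PT_Z=\mathcal R\quad\text{for every nonzero } Z\in\mathcal N\cap\mathcal M_{\le p}. \tag{2.3}$$

It holds vacuously when $\delta_p<1$. Part (a) below is the standard Łojasiewicz argument, cf. [1, 25].

**LEMMA 2.1.** *Consider any run, and put $\Delta^k=W^k-Z^k$ and $G^k=Q\Delta^k$.*

*(a) Either $\|W^k\|\to\infty$, or $W^k$ converges to some $\hat W$. In the latter case every accumulation point $\hat Z$ of $Z^k$ satisfies $\hat Z\in\mathcal H(\hat W)$ and $w(\hat Z)=\hat W$, and so is stationary.*

*(b) Let $Y^k$ be a bounded sequence with $\Delta^k\in N_{Y^k}$. If $PT_Y=\mathcal R$ at each of its accumulation points $Y$, then $\Delta^k\to0$ geometrically.*

*(c) Under (2.3), the sequence $W^k$ converges.*

*Proof.* (a) Let $h(W)=\frac12\operatorname{dist}^2(W,\mathcal M_{\le p})$ on $\mathcal L$. Then

$$h(W^{k+1})\le\tfrac12\|\Delta^k-\alpha G^k\|^2=h(W^k)-\tfrac12\alpha(2-\alpha)\|G^k\|^2, \tag{2.4}$$

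so $G^k\to0$. Since $h(W)\le\frac12\|W-Z^k\|^2$ with equality at $W^k$, the matrix $-G^k$ is a Fréchet subgradient of $-h$ at $W^k$.

Suppose that $W^k$ has an accumulation point $\hat W$. It is a critical point of $-h$, and $e_k=h(W^k)-h(\hat W)$ decreases to zero. If some $e_k=0$, the sequence $W^k$ is eventually constant. Otherwise we use [4, Theorem 3.1]: near a critical point $a$ of a continuous semialgebraic function $f$, there are $\theta\in[0,1)$ and $\kappa>0$ such that $|f(x)-f(a)|^\theta\le\kappa\|v\|$ for every subgradient $v$ at any $x$ with $f(x)\ne f(a)$. With (2.4), this gives a constant $c>0$ such that

$$e_k^{1-\theta}-e_{k+1}^{1-\theta}\ge(1-\theta)e_k^{-\theta}(e_k-e_{k+1})\ge c\|W^{k+1}-W^k\|$$

whenever $W^k$ lies in a fixed ball about $\hat W$. Sum from an index at which $\|W^k-\hat W\|+e_k^{1-\theta}/c$ is less than the radius. The sequence then stays in the ball and has finite length, so it converges to $\hat W$. The claims about $\hat Z$ follow from $G^k\to0$, the closedness of the graph of $\mathcal H$, and (2.2).

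(b) We may assume that no $\Delta^k$ vanishes. The equality $PT_Y=\mathcal R$ is equivalent to $N_Y\cap\mathcal R=\{0\}$. If $\|G^k\|/\|\Delta^k\|\to0$ along a subsequence, a limit of $\Delta^k/\|\Delta^k\|$ would be a nonzero element of some $N_Y\cap\mathcal R$. Hence $\|G^k\|\ge c\|\Delta^k\|$ eventually. Now apply (2.4), noting that $h(W^k)=\frac12\|\Delta^k\|^2$.

(c) Suppose $\|W^k\|\to\infty$. Both $\Delta^k$ and $PZ^k=B-P\Delta^k$ are bounded. Thus the accumulation points of $Y^k=Z^k/\|Z^k\|$ are nonzero elements of $\mathcal N\cap\mathcal M_{\le p}$. By (b), $\sum\|G^k\|<\infty$, a contradiction. □

We next record the second-order structure. Let $Z\in\mathcal M$ be stationary and $R=R(Z)$. In suitable orthonormal bases, $Z=\operatorname{diag}(\Sigma,0)$ and $R=\operatorname{diag}(0,R_0)$. A chart of $\mathcal M$ at $Z$ is

$$\varphi(\xi)=\begin{pmatrix}\Sigma+\xi_{11}&\xi_{12}\\ \xi_{21}&\xi_{21}(\Sigma+\xi_{11})^{-1}\xi_{12}\end{pmatrix},\qquad \xi=\begin{pmatrix}\xi_{11}&\xi_{12}\\ \xi_{21}&0\end{pmatrix}\in T_Z.$$

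Define a symmetric operator $\mathcal S$ on $T_Z$ by $\langle\xi,\mathcal S\xi\rangle=2\langle R_0,\xi_{21}\Sigma^{-1}\xi_{12}\rangle$. The nonzero blocks of $\mathcal S\xi$ are $(\mathcal S\xi)_{21}=R_0\xi_{12}^\top\Sigma^{-1}$ and $(\mathcal S\xi)_{12}=\Sigma^{-1}\xi_{21}^\top R_0$. Hence

$$\ker\mathcal S=T_Z\cap N_R,\qquad \lambda_{\max}(\mathcal S)=\tau:=\|R\|_2/\sigma_p(Z). \tag{2.5}$$

The identity

$$g(Z')=g(Z)-\langle R,Z'-Z\rangle+\tfrac12\|P(Z'-Z)\|^2 \tag{2.6}$$

shows that the Hessian of $g\circ\varphi$ at $0$ is

$$\mathcal K_Z=\Pi_ZP|_{T_Z}-\mathcal S.$$

If $R\ne0$, then $Z\in\mathcal H(Z+R/\tau)$ by (2.2). Expanding $\|Z+R/\tau-Z'\|^2\ge\|R/\tau\|^2$ gives

$$2\langle R,Z'-Z\rangle\le\tau\|Z'-Z\|^2\qquad\text{for all } Z'\in\mathcal M_{\le p}. \tag{2.7}$$

Estimates of this type appear in [12]. They show that the corrected form of (1.2) is so strong that only global minimizers satisfy it.

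**PROPOSITION 2.2.** *If $\delta_{2p}<1$ and the limit $\hat W$ of a run satisfies $\sigma_{p+1}(\hat W)<(1-\delta_{2p})^2\sigma_p(\hat W)$, then the run converges to the unique global minimizer of (1.1).*

*Proof.* Since $\hat W\in\mathcal O$, we have $Z^k\to\hat Z=\mathcal H(\hat W)$, and $\tau=\sigma_{p+1}(\hat W)/\sigma_p(\hat W)$. By (2.6) and (2.7), $g(Z')-g(\hat Z)\ge\frac12\big((1-\delta_{2p})^2-\tau\big)\|Z'-\hat Z\|^2$ on $\mathcal M_{\le p}$. □

From now on, no such assumption is made.

**DEFINITION 2.3.** *Problem (1.1) is* regular *if the following hold.*

- *(R1) At every stationary $Z\in\mathcal M$, we have $\ker\mathcal K_Z\subset\mathcal N$. Moreover, $\ker\mathcal K_Z$ is the tangent space at $Z$ of a manifold $\mathcal F\subset\mathcal M$ of stationary points, all with residual $R(Z)$.*
- *(R2) If $\operatorname{rank}(Z)<p$ and $R(Z)=0$, then $PT_Z=\mathcal R$.*
- *(R3) Two stationary points in $\mathcal M$ with the same values of $w$ and of $g$ coincide.*

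Under (R1), the gradient of $g|_{\mathcal M}$ vanishes on $\mathcal F$, and the Hessian is nondegenerate transversally to $\mathcal F$. Taylor expansion in the transversal coordinates gives, for $Z'\in\mathcal M$ near $Z$ and a constant $\kappa$,

$$\operatorname{dist}(Z',\mathcal F)\le\kappa\|\Pi_{Z'}R(Z')\|,\qquad |g(Z')-g(Z)|\le\kappa\operatorname{dist}^2(Z',\mathcal F). \tag{2.8}$$

The same expansion shows that $Z$ is a local minimizer if $\mathcal K_Z\succeq0$.

The next proof sorts the residuals by rank, in the spirit of the dimension count in [5].

**LEMMA 2.4.** *For every $\mathcal A$, problem (1.1) is regular for generic $b$.*

*Proof.* Partition $\mathcal R$ into finitely many semialgebraic manifolds $\mathcal X$, on each of which the rank is constant. For $0\le r\le p$, the set

$$\mathcal E=\{(R,Z):\ R\in\mathcal X,\ Z\in\mathcal M_r\cap N_R\}$$

is empty or a smooth fiber bundle over $\mathcal X$. Its fiber has tangent space $T_Z\cap N_R$. Define $\beta:\mathcal E\to\mathcal R$ by $\beta(R,Z)=R+PZ$. The stationary points for $B$, paired with their residuals, are exactly the points of the sets $\beta^{-1}(B)$. A generic $B$ is a regular value of all these maps. Fix such a $B$ and a point $(R,Z)\in\beta^{-1}(B)$.

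Surjectivity of $\mathrm D\beta$ gives

$$l\le\dim\mathcal X+\dim P(T_Z\cap N_R).$$

The tangent vectors of $\mathcal X$ at $R$ lie in $\mathcal R\cap T_R$, so they are orthogonal to $PN_R$. Hence $\dim\mathcal X+\dim PN_R\le l$. Together these inequalities force

$$P(T_Z\cap N_R)=PN_R. \tag{2.9}$$

For $R=0$, this is (R2).

Now let $r=p$. Every $\dot B\in\mathcal R$ equals $\mathrm D\beta(\dot R,\dot Z)$ for the velocity $(\dot R,\dot Z)$ of some curve in $\mathcal E$. Differentiating the stationarity equation along that curve gives $\mathcal K_Z\dot Z=\Pi_Z\dot B$. Thus $\ker\mathcal K_Z$ is orthogonal to $\mathcal R$. Since $\mathcal K_Z=-\mathcal S$ on $T_Z\cap\mathcal N$, (2.5) yields

$$\ker\mathcal K_Z=T_Z\cap N_R\cap\mathcal N.$$

By (2.9), the map $P:\mathcal M\cap N_R\to PN_R$ is a submersion at $Z$. Its level set through $Z$ is therefore locally a manifold with tangent space $\ker\mathcal K_Z$. Each point $Z'$ of this level set has residual $R\in N_{Z'}$. This proves (R1).

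If (R3) did not hold generically, it would fail on an open set of $B$. On a smaller open set we could select smooth stationary points $Z_1(B)\ne Z_2(B)$ in $\mathcal M$ with equal values of $w$ and $g$. Their residuals satisfy

$$\langle R_i,\dot R_i\rangle=\langle R_i,\dot B\rangle-\langle R_i,\dot Z_i\rangle=\langle R_i,\dot B\rangle.$$

So $R_i$ is the gradient of $\frac12\|R_i\|^2$ with respect to $B$. These two functions agree, whence $R_1=R_2$. As $w(Z_1)=w(Z_2)$, we get $Z_1=Z_2$, a contradiction. □

**LEMMA 2.5.** *If (1.1) is regular and $W^k$ converges, then $(W^k,Z^k)$ converges R-linearly.*

*Proof.* The sequence $Z^k$ is bounded. Each accumulation point $\hat Z$ satisfies $w(\hat Z)=\hat W$ and $g(\hat Z)=h(\hat W)$. If this value is zero, then $\hat Z=\hat W$. Otherwise $\hat Z\in\mathcal M$ by (2.2), and (R3) applies. In both cases the accumulation point is unique, so $Z^k\to\hat Z$.

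If $\operatorname{rank}(\hat Z)<p$, then $R(\hat Z)=0$ by (2.2). The claim follows from (R2) and Lemma 2.1(b) with $Y^k=Z^k$.

Let $\hat Z\in\mathcal M$. We have the orthogonal decomposition $\Delta^k=R(Z^k)+G^k$, and $\Delta^k\in N_{Z^k}$. Hence $\|\Pi_{Z^k}R(Z^k)\|\le\|G^k\|$. By (2.8),

$$\|R(Z^k)-R(\hat Z)\|\le\operatorname{dist}(Z^k,\mathcal F)=O(\|G^k\|),$$

$$e_k=g(Z^k)-g(\hat Z)+\tfrac12\|G^k\|^2=O(\|G^k\|^2).$$

With (2.4), the second estimate shows that $e_k$ and $G^k$ decay geometrically. Therefore $W^k$ and $Z^k=W^k-R(Z^k)-G^k$ converge R-linearly. □

We turn to the exclusion of saddle points. Eigenvalue crossings have codimension two in the space of all real symmetric matrices [21], but they can have smaller codimension inside a given family. For the families that we need, this never happens.

**LEMMA 2.6.** *For every $C\in\mathbb R^{m\times n}$, the set $\{Z\in\mathcal M:C+Z\notin\mathcal O\}$ has codimension at least two in $\mathcal M$.*

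*Proof.* Write $W=C+Z$ and $\sigma=\sigma_p(W)$. The part of the set where $\sigma=0$ lies in $\mathcal M_{\le p-1}-C$, whose dimension is $d-(m+n-2p+1)\le d-3$. Partition the rest into semialgebraic manifolds on which the index set $\{i:\sigma_i(W)=\sigma\}$ is constant. Suppose that one of them, $\mathcal X$, has codimension at most one, and let $Z\in\mathcal X$.

Locally on $\mathcal X$, the function $\sigma$ is smooth. We can choose smooth $U_0\in\mathbb R^{m\times2}$ and $V_0\in\mathbb R^{n\times2}$ with orthonormal columns such that $WV_0=\sigma U_0$ and $W^\top U_0=\sigma V_0$. Differentiating $U_0^\top WV_0=\sigma I_2$ along a tangent vector $\xi$ of $\mathcal X$ gives

$$U_0^\top\xi V_0+\sigma(\dot U_0^\top U_0+V_0^\top\dot V_0)=\dot\sigma I_2.$$

The bracket is skew-symmetric. So $\xi$ is orthogonal to the two-dimensional space

$$\{U_0HV_0^\top:\ H=H^\top,\ \operatorname{tr}H=0\}.$$

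Since $N_Z$ has codimension at most one in the normal space of $\mathcal X$, some nonzero $U_0HV_0^\top$ lies in $N_Z$. A nonzero symmetric traceless $2\times2$ matrix is invertible, so

$$Z^\top U_0=0,\qquad ZV_0=0. \tag{2.10}$$

It follows that $CV_0=\sigma U_0$ and $C^\top U_0=\sigma V_0$. Thus $\sigma$ is one of the finitely many positive singular values of $C$. Let $s\ge2$ be its multiplicity, and fix corresponding singular frames $U_1,V_1$ of $C$, with $s$ columns each. Then $U_0=U_1\Lambda$ and $V_0=V_1\Lambda$ for a matrix $\Lambda$ of rank two.

For any factorization $Z=XY^\top$ with $p$ columns, put

$$F=[\,U_1^\top X,\ V_1^\top Y\,]\in\mathbb R^{s\times2p}.$$

By (2.10), $\Lambda^\top F=0$, so $\operatorname{rank}(F)\le s-2$. The symmetric part of $U_1^\top WV_1$ is

$$\sigma I_s+\tfrac12F\begin{pmatrix}0&I_p\\ I_p&0\end{pmatrix}F^\top.$$

If $F$ had rank $2p$, this matrix would have $p$ eigenvalues larger than $\sigma$. Then $\|WV_1a\|>\sigma\|a\|$ for all nonzero $a$ in a $p$-dimensional space, contradicting $\sigma_p(W)=\sigma$. Therefore

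$$\operatorname{rank}(F)\le q:=\min\{s-2,\,2p-1\}.$$

This condition has codimension $(s-q)(2p-q)\ge2$ in $\mathbb R^{s\times 2p}$. The map $(X,Y)\mapsto F$ is linear and onto, and $(X,Y)\mapsto XY^\top$ is a submersion from the full-rank pairs onto $\mathcal M$. So $\mathcal X$ has codimension at least two, a contradiction. □

Applying the lemma to the surjective submersion $(C,Z)\mapsto C+Z$ also shows that the complement of $\mathcal O$ has codimension at least two. In particular, $\mathcal O$ is connected.

On $\mathcal L\cap\mathcal O$, one iteration is the analytic map

$$\Psi(W)=W-\alpha Q(W-\mathcal H(W)).$$

For $\alpha=1$, its values lie in $w(\mathcal M)$, a set of dimension $\rho=\max_{Z\in\mathcal M}\dim QT_Z\ge1$.

**DEFINITION 2.7.** *The iteration is* noncollapsing *if almost every $W\in\mathcal L$ lies in $\mathcal O$ and the following holds.*

- *For $\alpha\ne1$: the derivative $\mathrm D\Psi$ is invertible almost everywhere on $\mathcal L$.*
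- *For $\alpha=1$: we have $w(Z)\in\mathcal O$ for almost every $Z\in\mathcal M$, and the maps $\Psi$ on $\mathcal L$ and $\Psi\circ w$ on $\mathcal M$ have rank at least $\rho$ almost everywhere.*

*A parameter $\alpha\in(0,2)$ is* admissible *if $\alpha=1$, or if $(1-\alpha)I+\alpha Q\Pi_Z$ is invertible on $\mathcal N$ for some $Z\in\mathcal M$.*

The operator $Q\Pi_Z$ is positive semidefinite on $\mathcal N$. Hence all $\alpha\in(0,1]$, and all but finitely many $\alpha\in(1,2)$, are admissible. For MC, take $Z=\operatorname{diag}(I_p,0)$. Then $Q\Pi_Z$ is a coordinate projector, so every $\alpha\in(0,2)$ is admissible.

**LEMMA 2.8.** *For every $\mathcal A$ and every admissible $\alpha$, the iteration is noncollapsing for generic $b$.*

*Proof.* We let $B$ vary. The pairs $(B,W)$ with $W\in\mathcal L\cap\mathcal O$ are parametrized by $W\in\mathcal O$, through $B=PW$. Next, the substitution $C=B-PZ$ is a diffeomorphism of $\mathcal R\times\mathcal M$ under which $w(Z)=C+Z$. By Lemma 2.6, the set

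$$\{(B,Z)\in\mathcal R\times\mathcal M:\ w(Z)\in\mathcal O\}$$

has a complement of codimension at least two. Both domains are thus connected and of full measure. The derivatives of $\Psi$ in $W$ and of $\Psi\circ w$ in $Z$, at fixed $B$, are analytic on them. Each therefore has the required rank almost everywhere as soon as it does at one point.

Take $Z\in\mathcal M$ and $B=PZ$. Then $w(Z)=Z$ and $\mathrm D\Psi(Z)=(1-\alpha)I+\alpha Q\Pi_Z$. For $\alpha\ne1$, admissibility supplies a suitable $Z$.

For $\alpha=1$, choose $Z$ with $\dim QT_Z=\rho$. Suppose $y=Q\xi$ with $\xi\in T_Z$, and $Q\Pi_Zy=0$. Then $\|\Pi_Zy\|^2=\langle y,Q\Pi_Zy\rangle=0$, so $\|y\|^2=\langle y,\xi\rangle=0$. Hence $Q\Pi_Z$ is injective on $QT_Z$, and both derivatives have rank at least $\rho$.

By Fubini's theorem, the iteration is noncollapsing for almost every $B$. The exceptional set is semialgebraic, so the conclusion holds generically. □

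Noiseless data may all lie in the exceptional hypersurface. They can be treated by varying $\mathcal A$ instead.

**LEMMA 2.9.** *Almost every $\mathcal A$ satisfies (2.3). Moreover, fix $M\in\mathcal M$ and $\alpha\in(0,2)$, and let $b=\mathcal A(M)$. For almost every $\mathcal A$, the problem is regular and the iteration is noncollapsing.*

*Proof.* *Zero residuals.* Let $M'\in\{0,M\}$ and $r\le p$. As $\mathcal A$ ranges over all linear maps, $(\mathcal A,Z)\mapsto\mathcal A(Z-M')$ is a submersion for $Z\in\mathcal M_r\setminus\{M'\}$. By parametric transversality, almost every $P$ satisfies $PT_Z=\mathcal R$ at each such $Z$ with $PZ=PM'$. This gives (2.3) and (R2). In addition, $P|_{T_M}$ is injective or onto $\mathcal R$ for almost every $P$. At a zero residual, $\ker\mathcal K_Z=T_Z\cap\mathcal N$. So (R1) holds there, with $\mathcal F$ a neighborhood of $Z$ in $\mathcal M\cap\mathcal L$.

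*Nonzero residuals.* For $Z\in\mathcal M$ put $E=M-Z$, so that $R(Z)=PE$. If $E\ne0$, then $E\notin N_Z$, since otherwise $\operatorname{rank}(M)>p$.

The tangent vectors of $\mathbb G$ at $P$ are $\dot P=\Xi Q+\Xi^\top P$, with $\Xi:\mathcal N\to\mathcal R$ linear. A matrix $Y$ is orthogonal to all $\dot PE$ exactly when $PY\otimes QE+PE\otimes QY=0$. Consequently,

$$\{\dot PE\}=\{PE-QE\}^\perp\qquad\text{if } PE\ne0\text{ and } QE\ne0. \tag{2.11}$$

Suppose $0\ne PE\in N_Z$. Then $QE\ne0$. Also $PE-QE\notin T_Z$, because its inner product with $PE$ is positive. So $\Pi_Z$ maps the hyperplane (2.11) onto $T_Z$. The family of vector fields $\Pi_ZPE$ is therefore transverse to zero wherever $PE\ne0$. Hence, for almost every $P$, the Hessian $\mathcal K_Z$ is invertible at all stationary $Z\in\mathcal M$ with nonzero residual. This completes (R1). Interchanging $P$ and $Q$ shows likewise that

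$$\mathcal Z=\{(P,Z):\ 0\ne QE\in N_Z\}$$

has codimension at least $d\ge2$ in $\mathbb G\times\mathcal M$.

*Property (R3).* If it failed on a set of positive measure, we could select smooth counterexamples $Z_1(P)\ne Z_2(P)$ on an open set. Their residuals $R_1\ne R_2$ have equal norms, so they are nonzero, and $QE_1=QE_2\ne0$. By stationarity, the derivative of $g(Z_i)=\frac12\langle E_i,PE_i\rangle$ in the direction $\dot P$ is $\langle R_i,\Xi QE_1\rangle$. Equality for all $\Xi$ gives $R_1=R_2$, a contradiction.

*Noncollapsing.* The map $(P,Y)\mapsto M+QY$ on $\mathbb G\times\mathbb R^{m\times n}$ parametrizes the spaces $\mathcal L$. It is a submersion where $QY\ne0$, and equals $M\in\mathcal O$ elsewhere.

The map $(P,Z)\mapsto w(Z)=Z+PE=M-QE$ has its value in $\mathcal O$ if $PE=0$ or $QE=0$. At other points, the range of its derivative contains the hyperplane (2.11) and $QT_Z$. It is therefore a submersion at those points, unless they lie in $\mathcal Z$.

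For both maps, the preimage of $\mathcal O$ is thus connected and of full measure. We conclude as in Lemma 2.8, evaluating the derivatives at $Y=0$ and $Z=M$. For $\alpha=1$, choose $P$ with $\dim QT_M=\min\{d,mn-l\}$, which bounds $\rho$ for every projector. For $\alpha\ne1$, choose $P$ commuting with $\Pi_M$. □

For $\alpha=1$, the map $\Psi$ need not pull Lebesgue null sets back to null sets, so we use a smaller class. Call $A\subset\mathcal L$ *negligible* if it is null in $\mathcal L$ and, when $\alpha=1$, the set $\mathcal M\cap w^{-1}(A)$ is also null in $\mathcal M$. Countable unions of negligible sets are negligible.

**LEMMA 2.10.** *(a) Let $\alpha=1$, let $\mathcal U\subset\mathcal M$ be open, and let $A\subset w(\mathcal U)$. If $\mathcal U\cap w^{-1}(A)$ is null, then $A$ has zero $\rho$-dimensional Hausdorff measure and is negligible.*

*(b) If the iteration is noncollapsing, then $\mathcal L\setminus\mathcal O$ is negligible, and so is $\Psi^{-1}(A)$ for every negligible $A$.*

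*Proof.* We use the following observation. If a smooth map has rank at least $j\ge1$ almost everywhere, then the preimage of a set of zero $j$-dimensional Hausdorff measure is null. Indeed, near a point of rank at least $j$, its composition with a suitable linear map onto $\mathbb R^j$ is a submersion.

(a) By analyticity, $w|_{\mathcal M}$ has rank $\rho$ on an open set of full measure. The complement of that set has a semialgebraic image of dimension less than $\rho$. By the constant rank theorem, the rest of $\mathcal U$ is covered by countably many product charts in which $w(x,x')=\iota(x)$, where $\iota$ embeds an open subset of $\mathbb R^\rho$. In each chart, $\iota^{-1}(A)$ is null by Fubini's theorem. So $A$ has zero $\rho$-dimensional measure. It is null in $\mathcal L$ since $\rho\le\dim\mathcal L$, and the observation applies to $w|_{\mathcal M}$.

(b) The first claim is part of Definition 2.7. For $\alpha\ne1$, the second is the observation with $j=\dim\mathcal L$. For $\alpha=1$, we may replace $A$ by $A\cap w(\mathcal M)$, which has zero $\rho$-dimensional measure by (a). Now apply the observation to $\Psi$ and to $\Psi\circ w$. □

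The local step is a version of the classical invariant cone argument [13]. Since $\Psi$ may be undefined at the saddle point, we treat the iteration as an implicit relation and use a Minty-type change of variables.

**LEMMA 2.11.** *Let $\hat Z\in\mathcal M$ and $\hat W=w(\hat Z)$ satisfy $\hat Z\in\mathcal H(\hat W)$. Suppose that $\ker\mathcal K_{\hat Z}\subset\mathcal N$ and that $\mathcal K_{\hat Z}$ has a negative eigenvalue. Then $(\hat W,\hat Z)$ has an open neighborhood $\mathcal V$ in $\mathcal L\times\mathcal M$ such that the second iterates $W^2$ of the runs contained in $\mathcal V$ form a negligible set.*

*Proof.* Write $T=T_{\hat Z}$ and $\Pi=\Pi_{\hat Z}$. On $T$, put $\mathcal G=I-\mathcal S$ and $\mathcal C=\Pi Q$. Both are positive semidefinite, the first by (2.2) and (2.5), and $\mathcal K_{\hat Z}=\mathcal G-\mathcal C$. A common null vector lies in $\ker\mathcal K_{\hat Z}\subset\mathcal N$ and is annihilated by $Q$, so it is zero. Hence $\mathcal G+\mathcal C\succ0$.

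The operator

$$J=Q(\mathcal G+\mathcal C)^{-1}\Pi:\ \mathcal N\to\mathcal N$$

is symmetric and has the same nonzero eigenvalues as $(\mathcal G+\mathcal C)^{-1}\mathcal C$. These lie in $(0,1]$, and one exceeds $1/2$ because $\mathcal G-\mathcal C$ has a negative eigenvalue. Split $\mathcal N=\mathcal N_u\oplus\mathcal N_c$ according to the eigenvalues $j>1/2$ and $j\le1/2$ of $J$. Then $\{0\}\ne\mathcal N_u\subset QT$.

Let $\mathcal V$ be the product of a small ball about $\hat W$ and $\mathcal U$, the image under $\varphi$ of a small ball about $0$ in $T$. Consider two runs in $\mathcal V$. Let $y^k\in\mathcal N$ be the difference of their $W$-iterates, and let $\eta^k\in T$ be the difference of the chart coordinates of their $Z$-iterates. Below, $o(\cdot)$ refers to shrinking $\mathcal V$ and is uniform in $k$ and in the runs.

Each pair $(W^k,Z^k)$ solves $\nabla_\xi\frac12\|\varphi(\xi)-W\|^2=0$. Linearizing this equation and the update gives

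$$\mathcal G\eta^k=\Pi y^k+o(\|\eta^k\|+\|y^k\|),\qquad y^{k+1}=(1-\alpha)y^k+\alpha Q\eta^k+o(\|\eta^k\|).$$

Put $s^k=y^k+Q\eta^k$. The first relation becomes $(\mathcal G+\mathcal C)\eta^k=\Pi s^k+o(\|\eta^k\|+\|y^k\|)$. Thus $\|\eta^k\|+\|y^k\|=O(\|s^k\|)$ and $Q\eta^k=Js^k+o(\|s^k\|)$. With $L=I-J+\alpha(2J-I)$, we obtain

$$y^k=(I-J)s^k+o(\|s^k\|),\qquad (I-J)s^{k+1}=Ls^k+o(\|s^k\|+\|s^{k+1}\|). \tag{2.12}$$

On $\mathcal N_u$, the operator $L$ is invertible and $\vartheta=\|L^{-1}(I-J)\|_2<1$. On $\mathcal N_c$, the operator $I-J$ is invertible, and $(I-J)^{-1}L$ has eigenvalues

$$1-\alpha\frac{1-2j}{1-j}\in[1-\alpha,1]\subset[-1,1].$$

Let $u_k$ and $c_k$ be the norms of the two components of $s^k$, and let $\mu_k=\max\{u_k,c_k\}$. Choose $\varepsilon\in(0,1)$ so small that

$$\gamma:=\frac{1-\varepsilon}{\vartheta+\varepsilon}>\frac{1+\varepsilon}{1-\varepsilon}.$$

For small $\mathcal V$, (2.12) gives

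$$u_k\le\vartheta u_{k+1}+\varepsilon(\mu_k+\mu_{k+1}),\qquad c_{k+1}\le c_k+\varepsilon(\mu_k+\mu_{k+1}).$$

If $\mu_k=u_k>0$, the first inequality yields $\mu_{k+1}\ge\gamma\mu_k$. The second then excludes $\mu_{k+1}=c_{k+1}$, so $\mu_{k+1}=u_{k+1}$. By induction $\mu_k\to\infty$, which is impossible in $\mathcal V$. Hence $u_1\le c_1$.

The first relation in (2.12) now gives $\|y^1_u\|\le\frac12c_1+o(c_1)$ and $\|y^1_c\|\ge\frac12c_1-o(c_1)$. Let $\Gamma$ be the closure of the set of first iterates of runs contained in $\mathcal V$. For small $\mathcal V$, we have shown that

$$\|y_u\|\le2\|y_c\|\quad\text{for every difference } y \text{ of two points of }\Gamma. \tag{2.13}$$

A tail of a run is a run, so the second iterates also lie in $\Gamma$.

Fix a nonzero $e\in\mathcal N_u$. By (2.13), each line parallel to $e$ meets $\Gamma$ at most once, so $\Gamma$ is null in $\mathcal L$. This settles the case $\alpha\ne1$.

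For $\alpha=1$, write $e=Q\zeta$ with $\zeta\in T$. Two points of $\varphi^{-1}(\mathcal U)$ that differ by $t\zeta\ne0$ have images under $w\circ\varphi$ that differ by $te+o(|t|)$. This violates (2.13), so at most one of the images lies in $\Gamma$. By Fubini's theorem, $\mathcal U\cap w^{-1}(\Gamma)$ is null. The second iterates $W^2=w(Z^1)$ lie in $\Gamma\cap w(\mathcal U)$, which is negligible by Lemma 2.10(a). □

We can now prove the main result.

**THEOREM 2.12.** *Let $\mathcal A$ be any linear map with $\mathcal A\mathcal A^\top=I$, and let $\alpha$ be admissible. In particular, $\alpha$ may be any number in $(0,1]$, and any number in $(0,2)$ for MC. There is a nonzero polynomial $\chi$ on $\mathbb R^l$ such that the following hold whenever $\chi(b)\ne0$.*

*(i) For every $Z^0$, each run of Algorithm 1 either satisfies $\|W^k\|\to\infty$ or converges R-linearly to a pair $(\hat W,\hat Z)$ with $\hat Z$ stationary.*

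*(ii) For almost every $Z^0\in\mathbb R^{m\times n}$, any such limit is a local minimizer of (1.1). If $\alpha=1$, this also holds for almost every $Z^0$ of rank $p$.*

*(iii) Under (2.3), the alternative $\|W^k\|\to\infty$ does not occur. Condition (2.3) holds if $\delta_p<1$, and it holds for almost every $\mathcal A$.*

*Furthermore, fix any $M$ of rank $p$ and any $\alpha\in(0,2)$. For almost every $\mathcal A$, statements (i) and (ii) hold for $b=\mathcal A(M)$, and every run converges.*

*Proof.* By Lemmas 2.4 and 2.8, or by Lemma 2.9 for the last statement, we may assume that the problem is regular and the iteration is noncollapsing. Statement (i) follows from Lemmas 2.1(a) and 2.5. Statement (iii) follows from Lemmas 2.1(c) and 2.9.

For (ii), consider all limits $(\hat W,\hat Z)$ of runs that are not local minimizers. At such a limit $R(\hat Z)\ne0$, so $\hat Z\in\mathcal M$ by (2.2). By (R1), $\ker\mathcal K_{\hat Z}\subset\mathcal N$ and $\mathcal K_{\hat Z}$ has a negative eigenvalue. Thus Lemma 2.11 applies. Countably many of the resulting neighborhoods $\mathcal V_j$ cover all these limits. Let $\Gamma_j$ be the corresponding negligible sets of second iterates, and define

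$$A_0=(\mathcal L\setminus\mathcal O)\cup\bigcup_j\Gamma_j,\qquad A_{i+1}=\Psi^{-1}(A_i).$$

By Lemma 2.10(b), the union $A=\bigcup_iA_i$ is negligible.

A run converging to one of these limits eventually stays in some $\mathcal V_j$, so its $W$-iterates enter $A_0$. Before the first entry they lie in $\mathcal O$, where the iteration is given by $\Psi$. Hence $w(Z^0)=W^1\in A$. Since $w:\mathbb R^{m\times n}\to\mathcal L$ is an affine surjection, such $Z^0$ form a null set. For $\alpha=1$, those of rank $p$ are null in $\mathcal M$ by the definition of negligibility. □

## 3. An application and counterexamples.

### 3.1. Exact recovery from random measurements.

At unit step size, the contraction argument for singular value projection [15] needs $\|PY\|^2>\frac12\|Y\|^2$ on nonzero low-rank matrices. Summing over the matrix units $E_{ij}$ shows that this forces $l>mn/2$. Theorem 2.12 allows us to use a landscape argument in the style of [12] instead.

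**COROLLARY 3.1.** *There are absolute constants $c,C>0$ with the following property. Fix $M$ of rank $p$ and $\alpha\in(0,2)$. Let $P$ be uniformly distributed on $\mathbb G$ with $l\ge Cp(m+n)$, let $b=\mathcal A(M)$, and draw $Z^0$ independently from any density. Then $Z^k\to M$ R-linearly with probability at least $1-Ce^{-cl}$.*

*Proof.* Put $q=l/(mn)$. For fixed $Y$ and $t\in(0,1)$, the quantity $\|PY\|^2/q$ lies between $(1-t)\|Y\|^2$ and $(1+t)\|Y\|^2$ except with probability exponentially small in $l$ [8, Lemma 2.2]. By [7, Theorem 2.3], such pointwise concentration gives the uniform bound

$$\tfrac34q\|Y\|^2\le\|PY\|^2\le\tfrac54q\|Y\|^2\qquad\text{for all } Y\in\mathcal M_{\le2p}$$

with the stated probability when $l\ge Cp(m+n)$.

By Theorem 2.12, the run almost surely converges R-linearly to a local minimizer $\hat Z$. Suppose $E=M-\hat Z\ne0$. Then $R(\hat Z)=PE\ne0$, so $\hat Z\in\mathcal M$. Tangent vectors have rank at most $2p$, so $\mathcal K_{\hat Z}\succeq0$ and (2.5) give $\tau\le\frac54q$. By (2.7),

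$$\tfrac34q\|E\|^2\le\|PE\|^2=\langle R(\hat Z),E\rangle\le\tfrac58q\|E\|^2,$$

a contradiction. □

The order of $l$ is optimal, since $\dim\mathcal M=p(m+n-p)$.

### 3.2. Counterexamples.

All examples have $p=1$. The first concerns (1.2). The others show that none of the three qualifications in Theorem 2.12 can be dropped.

**EXAMPLE 3.2 (the constant in the gap condition).** Let $m=n=3$, let $\mathcal N$ be spanned by the orthogonal matrix $K=E_{12}+E_{21}+E_{33}$, and let $B=\operatorname{diag}(1,t,0)$ with $0<t<1$. If $\operatorname{rank}(Y)\le2$, then $\langle K,Y\rangle^2\le2\|Y\|^2$, with equality at $\xi=E_{12}+E_{21}$. Hence $(1-\delta_2)^2=1/3$.

From $Z^0=0$, the run is constant and equal to $(B,E_{11})$. At this point $\langle\xi,\mathcal K\xi\rangle=\frac23-2t$, so it is a saddle for every $t>1/3$. Thus the constant in Proposition 2.2 cannot be enlarged here. For $t=1/2$, condition (1.2) holds although the limit is not a local minimizer. Lemma 2.7 of [23] is therefore valid only after $\delta_{2p}$ is read as the constant for squared norms, $1-(1-\delta_{2p})^2$. In that form it is contained in Proposition 2.2.

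**EXAMPLE 3.3 (the start must be perturbed).** Let $m=n=2$, and let $\mathcal N$ consist of the skew-symmetric matrices, so that $\delta_1<1$. Let the symmetric matrix $B$ have eigenvalues $\lambda_1>-\lambda_2>0$ and orthonormal eigenvectors $u_1,u_2$. These data form an open set.

From $Z^0=0$, the run stays at $(B,\lambda_1u_1u_1^\top)$. The direction $\xi=u_1u_2^\top-u_2u_1^\top$ gives $\langle\xi,\mathcal K\xi\rangle=2\lambda_2/\lambda_1<0$. So the zero start can fail even for generic data. By Theorem 2.12, an arbitrarily small random start suffices.

**EXAMPLE 3.4 (some data must be excluded).** Let $m=n=4$, $\alpha=1$ and $B=\operatorname{diag}(2,-1,0,0)$. Let $\mathcal N$ be spanned by $K_1=E_{12}-E_{21}$ and $K_2=\operatorname{diag}(0,0,2,1)$, so again $\delta_1<1$. Write $W=B+xK_1+yK_2$, and start with $|x|<1$ and $1.6<y<1.9$.

In each of the first three iterations, $\mathcal H(W)=2yE_{33}$, and $(x,y)$ is replaced by $(0,4y/5)$. After them $y<1$, so $Z^4=2E_{11}$ and $W^5=B$. The run then stays at $(B,2E_{11})$, which is a saddle point as in Example 3.3. An open set of starting points thus reaches a strict saddle in finitely many steps.

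**EXAMPLE 3.5 (divergence occurs in MC).** Let

$$W(x)=\begin{pmatrix}b_1&b_2\\ b_3&x\end{pmatrix},\qquad b_1,b_2,b_3>0,$$

with $x$ unobserved. Put $t=1/x$. Near $t=0$, the function $\sigma_1(tW)=1+O(t^2)$ is analytic, and

$$h=\frac{(b_1-b_2b_3t)^2}{2\sigma_1(tW)^2}=\tfrac12b_1^2-b_1b_2b_3t+O(t^2).$$

Therefore $h'(x)=b_1b_2b_3x^{-2}+O(|x|^{-3})$ is positive on a half-line $x\le-x_0$ on which $W(x)\in\mathcal O$. There the iteration is $x\mapsto x-\alpha h'(x)$, so every run starting on this half-line tends to $-\infty$.

## 4. Conclusion.

For generic data and almost every start, the alternating minimization method of Shen and Liu converges linearly to a local minimizer unless it tends to infinity. This needs neither restricted isometry nor a singular value gap. It applies to every sampling pattern and covers over-relaxation.

Some limits remain. The rate is asymptotic, with constants that depend on the run, so we give no bound on the time spent near saddle points. For a fixed MC pattern, the theorem covers observations with arbitrarily small noise that has a density, but noiseless data may satisfy $\chi(b)=0$. We leave open whether the conclusion holds for every pattern and almost every noiseless rank-$p$ matrix.

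## REFERENCES

[1] H. ATTOUCH, J. BOLTE, AND B. F. SVAITER, *Convergence of descent methods for semi-algebraic and tame problems*, Math. Program., 137 (2013), pp. 91–129.

[2] S. BELLAVIA, S. REBEGOLDI, AND M. SILEI, *An inexact alternating projection method with application to matrix completion*, arXiv:2507.19224.

[3] J. BOCHNAK, M. COSTE, AND M.-F. ROY, *Real Algebraic Geometry*, Springer, 1998.

[4] J. BOLTE, A. DANIILIDIS, AND A. LEWIS, *The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems*, SIAM J. Optim., 17 (2007), pp. 1205–1223.

[5] N. BOUMAL, V. VORONINSKI, AND A. S. BANDEIRA, *The non-convex Burer–Monteiro approach works on smooth semidefinite programs*, in NIPS, 2016.

[6] J.-F. CAI, X. LU, AND J. YOU, *Near-optimal nonconvex matrix completion*, arXiv:2609.17048.

[7] E. J. CANDÈS AND Y. PLAN, *Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements*, IEEE Trans. Inform. Theory, 57 (2011), pp. 2342–2359.

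[8] S. DASGUPTA AND A. GUPTA, *An elementary proof of a theorem of Johnson and Lindenstrauss*, Random Structures Algorithms, 22 (2003), pp. 60–65.

[9] D. DAVIS AND D. DRUSVYATSKIY, *Proximal methods avoid active strict saddles of weakly convex functions*, Found. Comput. Math., 22 (2022), pp. 561–606.

[10] D. DRUSVYATSKIY, A. D. IOFFE, AND A. S. LEWIS, *Transversality and alternating projections for nonconvex sets*, Found. Comput. Math., 15 (2015), pp. 1637–1651.

[11] ———, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim., 26 (2016), pp. 513–534.

[12] W. HA, H. LIU, AND R. F. BARBER, *An equivalence between stationary points for rank constraints versus low-rank factorizations*, arXiv:1812.00404.

[13] M. W. HIRSCH, C. C. PUGH, AND M. SHUB, *Invariant Manifolds*, Lecture Notes in Math. 583, Springer, 1977.

[14] T. Y. HOU, Z. LI, AND Z. ZHANG, *Analysis of asymptotic escape of strict saddle sets in manifold optimization*, arXiv:1911.12518.

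[15] P. JAIN, R. MEKA, AND I. S. DHILLON, *Guaranteed rank minimization via singular value projection*, in NIPS, 2010.

[16] J. D. LEE, I. PANAGEAS, G. PILIOURAS, M. SIMCHOWITZ, M. I. JORDAN, AND B. RECHT, *First-order methods almost always avoid saddle points*, arXiv:1710.07406.

[17] Q. LI, Z. ZHU, AND G. TANG, *Alternating minimizations converge to second-order optimal solutions*, in ICML, 2019.

[18] D. R. LUKE, *Prox-regularity of rank constraint sets and implications for algorithms*, arXiv:1112.0526.

[19] A. D. MCRAE AND R. Y. ZHANG, *Sharp recovery and landscape guarantees for the nonconvex matrix LASSO*, arXiv:2604.19381.

[20] A.-A. MUŞAT AND N. BOUMAL, *Gradient descent avoids strict saddles with a simple line-search method too*, arXiv:2507.13804.

[21] J. VON NEUMANN AND E. WIGNER, *Über das Verhalten von Eigenwerten bei adiabatischen Prozessen*, Phys. Z., 30 (1929), pp. 467–470.

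[22] G. OLIKIER AND I. WALDSPURGER, *Projected gradient descent accumulates at Bouligand stationary points*, SIAM J. Optim., 35 (2025).

[23] Y. SHEN AND X. LIU, *An alternating minimization method for matrix completion problems*, Discrete Contin. Dyn. Syst. Ser. S, 13 (2020). Numbering follows the preprint version.

[24] T. VU, E. CHUNIKHINA, AND R. RAICH, *On asymptotic linear convergence rate of iterative hard thresholding for matrix completion*, arXiv:2112.14733.

[25] Z. ZHU AND X. LI, *Convergence analysis of alternating projection method for nonconvex sets*, arXiv:1802.03889.
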